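\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,hmargin=3cm,vmargin=3.3cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\d}{{\rm d}}
\newcommand{\mart}{{\rm Mart}}
\newcommand{\Max}{{\rm Max}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
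\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Martingale Wasserstein risk for Lipschitz payoffs]{Martingale Wasserstein risk for Lipschitz payoffs and the critical Sobolev exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the worst case expectation of a payoff over the martingale perturbations of a reference measure on $\R^d$ whose squared martingale Wasserstein distance of order $p>2$ is at most $h$. For twice continuously differentiable payoffs, Nendel and Sgarabottolo found its first order expansion in $h$. We treat arbitrary Lipschitz payoffs, for reference measures with a slowly varying density, such as normal and log-normal laws. If $(d-2)p<2d$, the safety margin is obtained by minimizing their expansion over the smooth majorants of the payoff, up to a constant rescaling of $h$ and an error $o(h)$. In the same range, their limit formula holds for every Lipschitz payoff, with a distributional Hessian and a possibly infinite value. Both statements fail whenever $(d-2)p\ge 2d$. The same exponent decides whether the squared martingale Wasserstein distance from the uniform law on a polytope, to other laws on that polytope, is comparable to a one-sided dual Sobolev norm. Finally, for all $p>2$ and all $d$, a single fair coin flip recovers a fraction of the margin that depends only on $d$ and $p$, up to an error $o(h)$.\smallskip

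\noindent\emph{Key words:} Risk measure, model uncertainty, martingale Wasserstein distance, parametric estimation, concave envelope, Sobolev exponent\smallskip

\noindent\emph{AMS 2020 Subject Classification:} Primary 90C31; 49Q22; Secondary 46E35; 60G42; 91G70
\end{abstract}

\maketitle

\section{Introduction}

This article is about the safety margin that martingale Wasserstein uncertainty adds to the price of a payoff which is not smooth. Let $\mu$ be the law of $d$ discounted asset prices at the last maturity for which options are quoted. In the absence of arbitrage, the law $\nu$ at a later date admits a martingale coupling with $\mu$, and little else is known about it. A conservative price for a payoff $f\colon\R^d\to\R$ is then
\begin{equation}\label{eq.I}
\cI^\mart(h)f:=\sup_{\nu}\Big(\nu f-\phi_h\big(\cW_p^\mart(\mu,\nu)^2\big)\Big).
\end{equation}
Here $\nu f=\int f\,\d\nu$, the distance $\cW_p^\mart$ is the smallest $L_p$-norm of a martingale increment leading from $\mu$ to $\nu$, and $\phi_h=h\phi(\cdot/h)$ is a penalty with uncertainty level $h>0$. We take $p>2$.

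This functional was introduced by Nendel and Sgarabottolo \cite{NS}. For twice continuously differentiable $f$ with a growth bound on the Hessian, they prove in \cite[Theorem 2.9]{NS} that
\begin{equation}\label{eq.NS}
\lim_{h\downarrow0}\frac{\cI^\mart(h)f-\mu f}{h}=\phi^*\big(\cN(f)\big),\qquad \cN(f):=\tfrac12\big\||\nabla^2f|_\Max\big\|_{L_{p/(p-2)}(\mu)},
\end{equation}
where $|\cdot|_\Max$ is the positive part of the largest eigenvalue. They also show that the limit is reached by a parametric family, in which a fair coin sends each point $x$ to $x\pm\theta(x)$.

Option payoffs are not twice differentiable. For the bull spread in \cite[Section 4.6]{NS}, the method is justified informally by passing to a smooth version of the payoff. However, the convergence in \eqref{eq.NS} is not uniform in $f$, so it does not tell whether smoothing is legitimate or how much of it is needed. Nor does it tell whether coin flips remain adequate. Kupper, Nendel, and Sgarabottolo \cite{KNS} represent related risk measures exactly, for general payoffs, by a pointwise optimization over kernels with $d+1$ atoms. That representation is suited to computation, but does not reveal the size of the margin.

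Our approach is to apply the expansion \eqref{eq.NS} to all smooth majorants of $f$ and to keep the smallest value. This gives the \emph{smoothing functional}
\begin{equation}\label{eq.S}
\cS(h)f:=\inf_{g\ge f}\big(\mu(g-f)+h\,\cN(g)\big),
\end{equation}
which adds the cost of superhedging $f$ by $g$ to a charge for the positive Gamma of $g$. Let $\cR(h)f$ be the true margin over the ball $\cW_p^\mart(\mu,\nu)^2\le h$. In Theorem \ref{thm.smooth}, we prove that
\begin{equation}\label{eq.main}
\cS(c_ph)f\le\cR(h)f\le\cS(Ch)f+o(h)
\end{equation}
for every Lipschitz payoff, provided that $\mu$ has a slowly varying density and
\begin{equation}\label{eq.sub}
(d-2)\,p<2d,
\end{equation}
that is, $p$ lies below the critical Sobolev exponent. Under the same hypotheses, Theorem \ref{thm.limit} extends \eqref{eq.NS}, with its exact constant, to all Lipschitz payoffs. In particular, it characterizes the payoffs whose margin is $O(h)$. The formula \eqref{eq.NS} holds in every separable Hilbert space and shows no trace of the dimension. Nevertheless, by Theorem \ref{thm.sharp}, both of our results are false as soon as \eqref{eq.sub} fails. For the value $p=3$ used in \cite{NS}, they hold for up to five assets and fail from six assets on.

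The parametrization by coin flips is more robust than the formula. In Theorem \ref{thm.coin}, we show that, for slowly varying densities and without condition \eqref{eq.sub}, coin flips recover a fixed fraction of the margin of every Lipschitz payoff, up to $o(h)$.

Without the martingale constraint, Wasserstein robustness amounts to a penalty on the gradient, see \cite{BDOW,GCK}. For quadratic losses, martingale perturbations lead to Tikhonov regularization \cite{LLBN}. The sensitivities in \cite{JO,Sa} concern a different constraint, where the perturbed multi-period model is a martingale but its coupling with the reference model need not be. Functionals such as \eqref{eq.S} are known in approximation theory as one-sided $K$-functionals, cf.\ \cite{SP}, and Theorem \ref{thm.limit} is a one-sided, second order relative of the formula of Bourgain, Brezis, and Mironescu \cite{BBM}. In terms of measures, \eqref{eq.main} corresponds to Corollary \ref{cor.dist}, a martingale analogue of the comparison between $\cW_2$ and the $\dot H^{-1}$-norm \cite{Pe}. For a duality theory of functions with a bounded Hessian, see \cite{BB}.

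The lower bound in \eqref{eq.main} is proved by iterating coin flips. This discretizes the Hamilton--Jacobi equation of Huesmann and Trevisan \cite{HT}, and the bound is close in spirit to their Dacorogna--Moser estimate. The main point is the upper bound. It rests on an estimate for the opening of the paraboloids that touch a function from above, a quantity familiar from elliptic regularity theory \cite{CC}. When the whole Hessian is controlled, estimates of this kind go back to Calder\'on and Zygmund \cite{CZ}. Here only the positive part is controlled, so the function may be arbitrarily concave and the usual averaging over balls is not available. We average over the faces of a concave envelope instead. The proof of Theorem \ref{thm.coin} starts from an inequality of van Hintum, Spink, and Tiba \cite{HST}, which compares coin flips with general martingale steps when there is no cost. A quadratic cost could be absorbed into the payoff. A cost of order $p>2$ cannot, and requires an analysis across all scales.

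Section \ref{sec.main} contains the setting and the statements, and Section \ref{sec.ex} discusses reference measures and the bull spread. All proofs are collected in Section \ref{sec.proofs}, except for an elementary approximation of concave envelopes, which is given in Appendix \ref{app}.

\section{Setup and main results}\label{sec.main}

Fix $d\ge1$ and $p\in(2,\infty)$, and let
\[
s:=\frac{p}{p-2}\in(1,\infty)
\]
be the conjugate exponent of $p/2$. Condition \eqref{eq.sub} is equivalent to $s>d/2$. We write $\cP_p$ for the probability measures on $\R^d$ with a finite moment of order $p$, and fix a reference measure $\mu\in\cP_p$. For $\nu\in\cP_p$, put
\[
\cW_p^\mart(\mu,\nu):=\inf\big\{(\E|Z|^p)^{1/p}\,\big|\,X\sim\mu,\ X+Z\sim\nu,\ \E[Z|X]=0\big\},
\]
with $\inf\emptyset=\infty$. A finite infimum is attained, by weak compactness. For a parameter $\theta\in\Theta:=L_p(\mu;\R^d)$, the measure $\mu_\theta^\mart$ is given by
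\[
\mu_\theta^\mart f:=\int\frac{f(x+\theta(x))+f(x-\theta(x))}2\,\mu(\d x).
\]
The \emph{margin} and the \emph{parametric margin} of a Lipschitz payoff $f$ are
\begin{align*}
\cR(h)f&:=\sup\big\{\nu f-\mu f\,\big|\,\cW_p^\mart(\mu,\nu)^2\le h\big\},\\
\cR_\Theta(h)f&:=\sup\big\{\mu_\theta^\mart f-\mu f\,\big|\,\|\theta\|_{L_p(\mu;\R^d)}^2\le h\big\},
\end{align*}
so that $0\le\cR_\Theta(h)f\le\cR(h)f$. Most of our results need the following regularity of $\mu$.

\begin{definition}\label{def.slow}
We say that $\mu$ has a \emph{slowly varying density} if it has a continuous Lebesgue density $\rho$ on $\R^d$ such that
\[
\mu\Big(\Big\{x\,\Big|\,\max_{|y-x|\le t}\rho(y)>2\min_{|y-x|\le t}\rho(y)\Big\}\Big)=o(t^s)\quad\text{as }t\downarrow0.
\]
In this case, we write $\Omega:=\{\rho>0\}$.
\end{definition}

\subsection{The smoothing formula}

As in \cite{NS}, let $C_p^2$ consist of all $g\in C^2(\R^d)$ with $\nabla^2g(x)=O\big((1+|x|)^{p-2}\big)$, and let $|A|_\Max:=\max_{|e|\le1}\langle e,Ae\rangle$ for a symmetric matrix $A$. For $g\in C^2_p$, we define $\cN(g)$ as in \eqref{eq.NS}. The infimum in \eqref{eq.S} runs over all $g\in C_p^2$ with $g\ge f$ on $\R^d$.

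\begin{theorem}\label{thm.smooth}
Let $f\colon\R^d\to\R$ be Lipschitz.
\begin{enumerate}[a)]
\item For every $\mu\in\cP_p$ and every $h>0$,
\[
\cS(c_ph)f\le\cR(h)f,\qquad\text{where }c_p:=\frac2{p(p-1)^2}.
\]
\item If $\mu$ has a slowly varying density and $(d-2)p<2d$, then
\[
\cR(h)f\le\cS(Ch)f+o(h)\quad\text{as }h\downarrow0.
\]
The constant $C$ depends only on $d$ and $p$, and the error term depends on $f$ only through its Lipschitz constant.
\end{enumerate}
\end{theorem}

On a bounded state space, there is a version without error term. It can be stated as a formula of Kantorovich--Rubinstein type. For $\nu\in\cP_p$, let
\[
\cZ(\mu,\nu):=\sup\big\{\nu g-\mu g\,\big|\,g\in C_p^2,\ \cN(g)\le1\big\}.
\]

\begin{corollary}\label{cor.dist}
Let $(d-2)p<2d$. Assume that $\mu$ is concentrated on a convex polytope $Q$, on which it has a Lebesgue density with values in $[m_0,m_1]\subset(0,\infty)$. Then
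\[
c_p\,\cW_p^\mart(\mu,\nu)^2\le\cZ(\mu,\nu)\le C\Big(\frac{m_1}{m_0}\Big)^{1/s}\cW_p^\mart(\mu,\nu)^2
\]
for all probability measures $\nu$ on $Q$, where $C$ depends only on $d$ and $p$.
\end{corollary}

\subsection{The first order expansion}

Let $\mu$ have a slowly varying density. We write $\nabla^2f\le w$ if $\partial_e^2f\le w$ in the sense of distributions for every unit vector $e$. For Lipschitz $f$, we set
\[
\cN(f):=\inf\big\{\tfrac12\|w\|_{L_s(\mu)}\,\big|\,0\le w\in L_s(\mu),\ \nabla^2f\le w\text{ on }\Omega\big\}\in[0,\infty].
\]
This agrees with the previous definition if $f\in C_p^2$. It places no restriction on the negative part of the Hessian.

Let $\phi\colon[0,\infty)\to[0,\infty]$ be nondecreasing and finite at some positive point, with $\phi(0)=0$ and $\phi(v)/v\to\infty$ as $v\to\infty$. Put $\phi^*(a):=\sup_{v\ge0}(av-\phi(v))$ and $\phi^*(\infty):=\infty$. The functional $\cI^\mart(h)$ is given by \eqref{eq.I}, with $\nu$ ranging over all measures at finite distance from $\mu$, and its parametric version is
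\[
\cI_\Theta^\mart(h)f:=\sup_{\theta\in\Theta}\Big(\mu_\theta^\mart f-\phi_h\big(\|\theta\|_{L_p(\mu;\R^d)}^2\big)\Big).
\]

\begin{theorem}\label{thm.limit}
Assume that $\mu$ has a slowly varying density and that $(d-2)p<2d$. Then, for every Lipschitz function $f$,
\[
\lim_{h\downarrow0}\frac{\cI^\mart(h)f-\mu f}h=\lim_{h\downarrow0}\frac{\cI_\Theta^\mart(h)f-\mu f}h=\phi^*\big(\cN(f)\big)\in[0,\infty].
\]
In particular, $\cR(h)f=O(h)$ if and only if $\cN(f)<\infty$, and in this case $\cI^\mart(h)f-\cI^\mart_\Theta(h)f=o(h)$.
\end{theorem}

\subsection{At and above the critical exponent}

The restriction on $p$ cannot be weakened.

\begin{theorem}\label{thm.sharp}
Let $(d-2)p\ge2d$. For every $\mu$ with a slowly varying density, there is a compactly supported $f\in C^1(\R^d)\cap W^{2,s}(\R^d)$ such that
\[
\sup_{h>0}\frac{\cS(h)f}h\le\cN(f)<\infty\qquad\text{and}\qquad\limsup_{h\downarrow0}\frac{\cR_\Theta(h)f}h=\infty.
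\]
Thus the conclusions of Theorem \ref{thm.smooth} b) and Theorem \ref{thm.limit} fail. Moreover, for every $\mu$ as in Corollary \ref{cor.dist}, the upper bound there fails for every constant $C$.
\end{theorem}

The comparison with coin flips holds for all exponents.

\begin{theorem}\label{thm.coin}
Let $d\ge1$ and $p>2$ be arbitrary, and assume that $\mu$ has a slowly varying density. Then, for every Lipschitz function $f$,
\[
\cR_\Theta(h)f\le\cR(h)f\le C\,\cR_\Theta(h)f+o(h)\quad\text{as }h\downarrow0.
\]
The constant $C$ depends only on $d$ and $p$, and the error term depends on $f$ only through its Lipschitz constant.
\end{theorem}

\begin{remark}
\begin{enumerate}[a)]
\item The proof of Theorem \ref{thm.limit} gives $\liminf_{h\downarrow0}\cR_\Theta(h)f/h\ge\cN(f)$ for all $d$ and $p$. Moreover, $\cN(f)>0$ unless $f$ is concave on every ball in $\Omega$. Apart from this case, the error terms can therefore be absorbed. For small $h$, the margin is then comparable to $\cR_\Theta(h)f$ and, under \eqref{eq.sub}, to $\cS(h)f$.
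\item By \cite[Lemma 5.4]{NS}, the set $\Theta$ may be replaced by any dense subset that contains $0$, for instance by a dense class of neural networks.
\item We have not optimized $c_p$ or the constants $C$.
\end{enumerate}
\end{remark}

\section{Examples and applications}\label{sec.ex}

\subsection{Reference measures}
If $\log\rho$ is Lipschitz, as for Student distributions, the set in Definition \ref{def.slow} is empty for small $t$. For a nondegenerate normal distribution, it is contained in $\{|x|\ge c/t\}$ for some $c>0$ and small $t$. For a nondegenerate log-normal distribution, it is disjoint from $[t^{1/2},t^{-1/2}]^d$ for small $t$, since $|\nabla\log\rho|=O(t^{-1/2}|\log t|)$ within distance $t$ of this cube. In both cases, its measure decays faster than every power of $t$.

\subsection{The bull spread}
Let $d=1$, let $\mu$ be log-normal, and let $f(x)=(x-K_1)^+-(x-K_2)^+$ with $0<K_1<K_2$, as in \cite[Section 4.6]{NS}. Since $f''=\delta_{K_1}-\delta_{K_2}$, we have $\cN(f)=\cN(-f)=\infty$. By Theorem \ref{thm.limit}, both price bounds have an infinite slope at $h=0$, although the kinks form a $\mu$-null set.

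Theorem \ref{thm.smooth} tells how to smooth. Rounding the convex kink over a width $\ell$, and the concave one over a negligible width, gives a majorant $g$ with $\mu(g-f)=O(\ell^2)$ and $\cN(g)=O(\ell^{-2/p})$. The choice $\ell^{2+2/p}=h$ yields $\cR(h)f=O(h^{p/(p+1)})$. This order is attained by coin flips of size comparable to $\ell$ near $K_1$. The same exponent is familiar from margin conditions in classification, cf.\ \cite{AT}.

\section{Proofs}\label{sec.proofs}

Since $\cR(h)$, $\cR_\Theta(h)$, $\cS(h)$, and $\cN$ are positively homogeneous, we assume that $f$ is $1$-Lipschitz when we estimate them. A \emph{step} is a centered random vector with finitely many values. We write $|A|$ for the Lebesgue measure of a set $A$, and $KQ$ for the concentric $K$-fold dilation of a closed cube $Q$. For a continuous function $F$ on a convex polytope $Q$, its concave envelope is
\[
\widehat F(x):=\sup\{\E F(x+Z)\,|\,Z\text{ a step},\ x+Z\in Q\}.
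\]
There is a constant $\kappa=\kappa(p)>0$ such that, for $a\ge0$ and $\lambda,h>0$,
\begin{equation}\label{eq.kappa}
\sup_{v\ge0}\big(av-\lambda v^{p/2}\big)=\kappa\lambda^{1-s}a^s,\qquad\inf_{\lambda>0}\big(\lambda h^{p/2}+\kappa\lambda^{1-s}a^s\big)=ah.
\end{equation}
For $\lambda>0$, let $t_\lambda:=\lambda^{-1/(p-1)}$ and
\begin{align*}
G_\lambda(x)&:=\sup_{Z\text{ a step}}\E\big[f(x+Z)-\lambda|Z|^p\big]-f(x),\\
G^\Theta_\lambda(x)&:=\sup_{z\in\R^d}\Big(\frac{f(x+z)+f(x-z)}2-\lambda|z|^p\Big)-f(x).
\end{align*}

We begin with three auxiliary results. The first is a Lagrangian duality of a standard type, cf.\ \cite{KNS}.

\begin{lemma}\label{lem.dual}
\begin{enumerate}[a)]
\item We have $0\le G_\lambda^\Theta\le G_\lambda\le t_\lambda$, and $G_\lambda(x)$ is attained by a step with $|Z|\le t_\lambda$.
\item For all $h>0$, we have $\cR(h)f=\inf_{\lambda>0}(\lambda h^{p/2}+\mu G_\lambda)$. Moreover, $\mu G_\lambda\le\cR(h)f$ whenever $\lambda h^{p/2}\ge\cR(h)f$. If $\mu$ has no atoms, the same holds for $\cR_\Theta$ and $G^\Theta_\lambda$.
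\end{enumerate}
\end{lemma}

\begin{proof}
a) The bound follows from $|z|-\lambda|z|^p\le t_\lambda$. The function $\Phi(z):=f(x+z)-\lambda|z|^p$ tends to $-\infty$ superlinearly, so its concave envelope on $\R^d$ is attained at $0$ by a step $Z$. Let $\xi$ be a supergradient of the envelope at $0$. Every value $z$ of $Z$ maximizes $\Phi-\langle\xi,\cdot\rangle$, and hence $\big|\xi+\lambda p|z|^{p-2}z\big|\le1$. As $Z$ is centered, one of its values satisfies $\langle\xi,z\rangle\ge0$, which gives $|\xi|\le1$. Thus $\lambda p|Z|^{p-1}\le2$.

b) For $X\sim\mu$ and $\E[Z|X]=0$, call $\E f(X+Z)-\mu f$ the gain and $\E|Z|^p$ the cost. The supremum of the gain minus $\lambda$ times the cost is $\mu G_\lambda$. Indeed, one inequality is Jensen's. For the other, a step that is optimal at $x$ is $2\eps$-optimal within distance $\eps$ of $x$, so piecewise constant choices suffice. By mixing, the set of all pairs of gain and cost is convex. Hence $\cR(h)f$ is a concave nondecreasing function of $h^{p/2}$ that vanishes at $0$, and $\mu G_\lambda=\sup_{h\ge0}(\cR(h)f-\lambda h^{p/2})$. Both claims follow. For coin flips, the argument is the same. Convexity then follows from Lyapunov's theorem, by using one parameter on a suitable set and another on its complement.
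\end{proof}

\begin{lemma}\label{lem.smooth}
For all $\lambda,\eps>0$, there is a smooth function $g\ge f$ with a bounded Hessian such that
\[
g-f+\kappa\lambda^{1-s}\Big(\frac{c_p}2|\nabla^2g|_\Max\Big)^s\le G_\lambda+3\eps\quad\text{on }\R^d.
\]
\end{lemma}

\begin{proof}
Let $T:=((p-1)^p\lambda)^{1-s}$ and $\delta:=T/n$, where $n$ will be large. Put $u_0:=f$ and
\[
u_{k+1}(x):=\sup_{z\in\R^d}\Big(\frac{u_k(x+\sqrt\delta z)+u_k(x-\sqrt\delta z)}2-\delta|z|^p\Big).
\]
These functions are $1$-Lipschitz and increase with $k$. The value $u_n(x)$ is the supremum of $\E[f(x+M)-\delta\sum_k|z_k|^p]$ over all $M=\sqrt\delta\sum_{k=1}^n\epsilon_kz_k$ with independent fair signs $\epsilon_k$ and predictable vectors $z_k$. By Burkholder's inequality \cite{Bu} and Jensen's inequality,
\[
\E|M|^p\le(p-1)^p\,\E\Big(\delta\sum_k|z_k|^2\Big)^{p/2}\le(p-1)^pT^{p/2-1}\,\delta\sum_k\E|z_k|^p=\frac\delta\lambda\sum_k\E|z_k|^p.
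\]
Therefore $u_n\le f+G_\lambda$.

Let $v_k$ be the convolution of $u_k$ with a fixed smooth probability density supported in the ball of radius $\eps$, and let $a_k:=\frac12|\nabla^2v_k|_\Max$. The second and third derivatives of $v_k$ are bounded uniformly in $k$ and $n$. For each $z$, convolution gives
\[
v_{k+1}(x)\ge\frac{v_k(x+\sqrt\delta z)+v_k(x-\sqrt\delta z)}2-\delta|z|^p.
\]
We insert a maximizer $z$ of $\frac12\langle z,\nabla^2v_k(x)z\rangle-|z|^p$, which is uniformly bounded. Taylor's formula and \eqref{eq.kappa} yield
\begin{equation}\label{eq.hj}
\delta\kappa a_k^s\le v_{k+1}-v_k+O(\delta^{3/2}),
\end{equation}
uniformly in $x$ and $k$.

Let $W_k:=((k+1)/n)^{p/2}$ for $k\ge-1$ and $\omega_k:=W_k-W_{k-1}$, so that $0\le\omega_k\le\frac p{2n}W_k^{1/s}$. Define $g:=\eps+\sum_{k=0}^{n-1}\omega_kv_k$. Then $g\ge f$. By the sublinearity of $|\cdot|_\Max$, Jensen's inequality, \eqref{eq.hj}, and summation by parts,
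\[
\kappa T\Big(\frac1p|\nabla^2g|_\Max\Big)^s\le\sum_{k=0}^{n-1}W_k\,\delta\kappa a_k^s\le\sum_{k=0}^{n-1}W_k(v_{k+1}-v_k)+\eps=v_n-g+2\eps
\]
for large $n$. It remains to note that $v_n\le f+G_\lambda+\eps$ and $Tp^{-s}=\lambda^{1-s}(c_p/2)^s$.
\end{proof}

The third result is the central estimate. For a continuous function $g$ on a convex polytope $Q$ with nonempty interior and for $x\in Q$, let $\Lambda_Qg(x)$ be the smallest $\beta\in[0,\infty]$ such that
\[
\E g(x+Z)-g(x)\le\beta\,\E|Z|^2\quad\text{for all steps $Z$ with }x+Z\in Q.
\]
By Carath\'eodory's theorem, this inequality then holds for all centered $Z$ with $x+Z\in Q$.

\begin{proposition}\label{prop.max}
Let $s>d/2$. Assume that, on a neighbourhood of $Q$, the function $g$ is continuous, $w\ge0$ is $s$-integrable, and $\nabla^2g\le w$. Then
\[
\int_Q(\Lambda_Qg)^s\,\d x\le C\int_Qw^s\,\d x,
\]
where $C$ depends only on $d$ and $s$.
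\end{proposition}

\begin{proof}
The number $\Lambda_Qg(x)$ is lower semicontinuous under uniform convergence of $g$. By mollification and Fatou's lemma, we may thus assume that $g$ and $w$ are smooth. Fix $\sigma$ with $\max\{1,d/2\}<\sigma<s$.

We first work on a simplex $S\subset Q$ with vertices $y_0,\dots,y_d$, diameter $\ell$, and barycentric coordinates $\alpha_0,\dots,\alpha_d$. Let $I_Sg$ be the affine interpolant of $g$, and write $\langle\cdot\rangle_S$ for the average over $S$. We use the multipoint Taylor formula of finite element theory, cf.\ \cite{AG,CW}:
\begin{align*}
I_Sg(x)-g(x)&=\sum_{j=0}^d\alpha_j(x)\big(g(y_j)-g(x)-\langle\nabla g(x),y_j-x\rangle\big)\\
&\le\ell^2\sum_{j=0}^d\int_0^1t\,w\big(tx+(1-t)y_j\big)\,\d t.
\end{align*}
The simplex $tS+(1-t)y_j\subset S$ has volume $t^d|S|$. By H\"older's inequality, the average of $w$ over it is at most $t^{-d/\sigma}\langle w^\sigma\rangle_S^{1/\sigma}$. Since $\sigma>d/2$, we obtain
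\begin{equation}\label{eq.int1}
\langle I_Sg-g\rangle_S\le\frac{d+1}{2-d/\sigma}\,\ell^2\,\langle w^\sigma\rangle_S^{1/\sigma}.
\end{equation}
For $q(x):=|x|^2$, we have
\begin{equation}\label{eq.int2}
I_Sq-q=\sum_{j<k}\alpha_j\alpha_k|y_j-y_k|^2,\qquad\text{so that}\qquad\langle I_Sq-q\rangle_S\ge\frac{\ell^2}{(d+1)(d+2)}.
\end{equation}
The constants in \eqref{eq.int1} and \eqref{eq.int2} do not depend on the shape of $S$.

Now let $\beta>0$ and $F:=g-\beta q$, so that $\{\Lambda_Qg>\beta\}=\{\widehat F>F\}$. Let $F_i$ and $\eps_i$ be as in Lemma \ref{lem.app}. Given $\eps>0$, choose $\ell_0>0$ such that $F$ oscillates by at most $\eps/2$ on sets of diameter at most $\ell_0$. If $\eps_i<\eps/2$, the set $\{\widehat F-F>\eps\}$ is covered by those simplices of the $i$-th decomposition whose diameter exceeds $\ell_0$. On each of them, $I_SF-F\ge-\eps_i$, that is,
\[
I_Sg-g\ge\beta(I_Sq-q)-\eps_i.
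\]
For large $i$, \eqref{eq.int1} and \eqref{eq.int2} therefore give $\langle w^\sigma\rangle_S\ge(2c\beta)^\sigma$ on all these simplices, with $c=c(d,\sigma)>0$. It follows that $\langle w^\sigma\id_{\{w>c\beta\}}\rangle_S\ge(c\beta)^\sigma$. The simplices have disjoint interiors. Summing over them and letting $\eps\downarrow0$, we get
\[
|\{\Lambda_Qg>\beta\}|\le(c\beta)^{-\sigma}\int_Qw^\sigma\id_{\{w>c\beta\}}\,\d x.
\]
Integration against $s\beta^{s-1}\d\beta$ proves the claim with $C=sc^{-s}/(s-\sigma)$.
\end{proof}

We pass from Lebesgue measure to a slowly varying density as follows. Fix $K\ge3$ and tile $\R^d$ by cubes $Q$ of side $t_\lambda$. Call $Q$ \emph{good} if $0<\max_{KQ}\rho\le2\min_{KQ}\rho$, and let $U_\lambda$ be the union of the good cubes. Every other cube is $\mu$-null or contained in the set of Definition \ref{def.slow} with $t=K\sqrt d\,t_\lambda$. Since $t_\lambda^{1+s}=\lambda^{1-s}$, Lemma \ref{lem.dual} a) gives
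\begin{equation}\label{eq.bad}
\int_{\R^d\setminus U_\lambda}G_\lambda\,\d\mu\le e(\lambda):=t_\lambda\,\mu(\R^d\setminus U_\lambda)=o(\lambda^{1-s})\quad\text{as }\lambda\to\infty.
\end{equation}
Since $(1-p/2)(1-s)=1$, it follows that, for every $\eps>0$,
\begin{equation}\label{eq.bad2}
\sup\big\{e(\lambda)\,\big|\,\lambda\ge\eps h^{1-p/2}\big\}=o(h)\quad\text{as }h\downarrow0.
\end{equation}
Almost every point lies in at most $(K+1)^d$ of the cubes $KQ$. Hence, for nonnegative functions $u$ and $v$,
\begin{equation}\label{eq.sum}
\int_Qu\,\d x\le\int_{KQ}v\,\d x\ \text{ for all good }Q\quad\Longrightarrow\quad\int_{U_\lambda}u\,\d\mu\le2(K+1)^d\,\mu v.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.smooth}]
a) For $g$ as in Lemma \ref{lem.smooth}, \eqref{eq.kappa} yields
\[
\mu(g-f)+c_ph\,\cN(g)\le\mu(g-f)+\kappa\lambda^{1-s}\big(c_p\cN(g)\big)^s+\lambda h^{p/2}\le\mu G_\lambda+3\eps+\lambda h^{p/2}.
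\]
We let $\eps\downarrow0$ and apply Lemma \ref{lem.dual} b).

b) Let $g\in C_p^2$ with $g\ge f$, and take $K=3$. If $x$ lies in a cube $Q$ of the tiling, the optimal step in Lemma \ref{lem.dual} a) satisfies $x+Z\in3Q$. By \eqref{eq.kappa},
\begin{equation}\label{eq.point}
G_\lambda\le g-f+\kappa\lambda^{1-s}(\Lambda_{3Q}g)^s\quad\text{on }Q.
\end{equation}
Proposition \ref{prop.max} with $w=|\nabla^2g|_\Max$, together with \eqref{eq.sum} and \eqref{eq.bad}, gives a constant $C=C(d,p)$ such that
\[
\cR(h)f\le\lambda h^{p/2}+\mu G_\lambda\le\mu(g-f)+\lambda h^{p/2}+\kappa\lambda^{1-s}\big(C\cN(g)\big)^s+e(\lambda).
\]
Choose $\lambda=\lambda_0+\eps h^{1-p/2}$, where $\lambda_0$ is the minimizer in \eqref{eq.kappa} for $a=C\cN(g)$, and $\lambda_0=0$ if $a=0$. Then the right-hand side is at most $\mu(g-f)+Ch\,\cN(g)+\eps h+e(\lambda)$. Since $g$ and $\eps$ are arbitrary, the claim follows from \eqref{eq.bad2}.
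\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.dist}]
Suppose that $\cZ(\mu,\nu)<h$. By homogeneity, $\nu g-\mu g\le h\,\cN(g)$ for all $g\in C^2_p$. Hence $\nu f-\mu f\le\cS(h)f\le\cR(h/c_p)f$ for all bounded Lipschitz functions $f$. The ball $\{\cW_p^\mart(\mu,\cdot)^2\le h/c_p\}$ is convex and weakly compact, so it contains $\nu$ by the Hahn--Banach theorem. This is the lower bound.

If $(X,X+Z)$ is a martingale coupling of $\mu$ and $\nu$, then
\[
\nu g-\mu g\le\E\big[\Lambda_Qg(X)|Z|^2\big]\le\|\Lambda_Qg\|_{L_s(\mu)}(\E|Z|^p)^{2/p},
\]
and Proposition \ref{prop.max} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.limit}]
Write $N:=\cN(f)$. We prove
\begin{equation}\label{eq.lag}
\limsup_{\lambda\to\infty}\lambda^{s-1}\mu G_\lambda\le\kappa N^s\le\liminf_{\lambda\to\infty}\lambda^{s-1}\mu G_\lambda^\Theta,
\end{equation}
and then deduce the theorem from it.

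For the first inequality, let $0\le w\in L_s(\mu)$ with $\nabla^2f\le w$ on $\Omega$, and let $\tilde w\ge0$ be continuous with compact support. Take $K=3$. For a good cube $Q$, put $a_Q:=\max_{3Q}\tilde w$. Then
\[
\Lambda_{3Q}f\le\tfrac12a_Q+\Lambda_{3Q}\big(f-\tfrac12a_Q|\cdot|^2\big),\qquad\nabla^2\big(f-\tfrac12a_Q|\cdot|^2\big)\le(w-a_Q)^+\ \text{ on }\Omega,
\]
and $(w-a_Q)^+\le|w-\tilde w|$ on $3Q$. We use \eqref{eq.point} with $g=f$, which needs no smoothness. Proposition \ref{prop.max}, \eqref{eq.sum}, \eqref{eq.bad}, and the uniform continuity of $\tilde w$ give
\[
\limsup_{\lambda\to\infty}\lambda^{s-1}\mu G_\lambda\le\kappa\Big(\tfrac12\|\tilde w\|_{L_s(\mu)}+C\|w-\tilde w\|_{L_s(\mu)}\Big)^s.
\]
Now let $\tilde w\to w$ in $L_s(\mu)$ and minimize over $w$.

The second inequality does not need \eqref{eq.sub}. Assume that the lower limit $L$ is finite, and put $\delta:=\lambda^{1-s}$, so that $\lambda\delta^{p/2}=\delta$. Along a subsequence, the measures $\delta^{-1}G_\lambda^\Theta\,\d x$ converge vaguely on $\Omega$ to a Radon measure $m$ with $\int\rho\,\d m\le L$. For a unit vector $e$ and $v>0$,
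\[
\frac{f(x+\sqrt{\delta v}\,e)+f(x-\sqrt{\delta v}\,e)-2f(x)}{2\delta}-v^{p/2}\le\frac{G_\lambda^\Theta(x)}\delta.
\]
In the limit, $\frac v2\partial_e^2f-v^{p/2}\le m$ as distributions on $\Omega$. Thus $\partial_e^2f$ is a signed Radon measure. Comparing singular parts and letting $v\to\infty$ shows that its singular part is nonpositive. Let $a_e$ and $m_a$ be the densities of the absolutely continuous parts of $\partial_e^2f$ and $m$. Taking the supremum over rational $v$, we get $\kappa(a_e^+/2)^s\le m_a$ almost everywhere. Hence $\nabla^2f\le2(m_a/\kappa)^{1/s}$ on $\Omega$, and $\kappa N^s\le\int m_a\rho\,\d x\le L$. This proves \eqref{eq.lag}.

With $\lambda=\tau h^{1-p/2}$, Lemma \ref{lem.dual} b) reads
\[
\frac{\cR(h)f}h=\inf_{\tau>0}\big(\tau+\tau^{1-s}\,\lambda^{s-1}\mu G_\lambda\big),
\]
and likewise for $\cR_\Theta$. Since $G_\lambda$ and $G_\lambda^\Theta$ decrease in $\lambda$, restricting to $\tau\ge\eps$ changes the infima by at most $\eps$. On this range, $\lambda\to\infty$ uniformly as $h\downarrow0$. By \eqref{eq.lag} and \eqref{eq.kappa}, both $\cR(h)f/h$ and $\cR_\Theta(h)f/h$ converge to $N$. By homogeneity, this holds for every Lipschitz constant $L_f$ of $f$.

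Finally, since $\phi$ is nondecreasing,
\[
\frac{\cI^\mart(h)f-\mu f}h=\sup_{v\ge0}\Big(\frac{\cR(hv)f}h-\phi(v)\Big),
\]
and likewise for the parametric version. Fixing $v$ shows that both lower limits are at least $\phi^*(N)$. Let $N<\infty$ and $\eps>0$, and choose $h_0>0$ such that $\cR(h)f\le(N+\eps)h$ for $h\le h_0$. The terms with $hv\le h_0$ are at most $\phi^*(N+\eps)$. If $hv>h_0$, then $\cR(hv)f\le L_f\sqrt{hv}\le L_fhv/\sqrt{h_0}$. As $\phi$ is superlinear, these terms are negative for small $h$. The continuity of $\phi^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
We have $2s\le d$, and use the classical fact that points then have zero $W^{2,s}$-capacity. Let $\chi\colon\R\to[0,1]$ be smooth with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $L\ge2$, the function $\psi(x):=\chi(-L^{-1}\log|x|)$, with $\psi(0):=1$, is smooth and supported in $\{|x|<1/4\}$. Its Hessian is $O(L^{-1}|x|^{-2})$ on $\{e^{-2L}\le|x|\le e^{-L}\}$ and zero elsewhere. So $\int|\nabla^2\psi|^s\,\d x=O(L^{1-s})$, which is arbitrarily small.

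Choose a cube on a neighbourhood of which the density of $\mu$ lies between two positive constants $m_0$ and $m_1$, and disjoint closed subcubes $Q_1,Q_2,\dots$ of it. Let $a_k:=4dk/(m_0|Q_k|)$, and take $\psi_k$ as above with $a_k\|\nabla^2\psi_k\|_{L_s(\d x)}\le2^{-k}$. Divide $Q_k$ into cells of side $\ell_k$, and put
\[
f_k(x):=a_k\ell_k^2\sum_y\psi_k\Big(\frac{x-y}{\ell_k}\Big),
\]
where $y$ runs over the centers of the cells. Then $\|\nabla^2f_k\|_{L_s(\d x)}\le2^{-k}|Q_k|^{1/s}$, whatever the value of $\ell_k$. We choose $\ell_k\le1/k$ so small that $\|f_k\|_{C^1}\le2^{-k}$. Thus $f:=\sum_kf_k\ge0$ has compact support and lies in $C^1\cap W^{2,s}$. Mollifications of $f$, raised by small constants, show that $\cS(h)f\le h\,\cN(f)<\infty$.

Let $\theta_k(x):=y-x$ if $x$ lies in the cell of $Q_k$ with center $y$ and $f(x)=0$, and let $\theta_k(x):=0$ otherwise. Then $\|\theta_k\|^2_{L_p(\mu;\R^d)}\le h_k:=d\ell_k^2$. The first case covers at least half of $Q_k$, and there the flip gains at least $a_k\ell_k^2/2$. Hence
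\[
\mu_{\theta_k}^\mart f-\mu f\ge\tfrac14a_k\ell_k^2m_0|Q_k|=kh_k,
\]
which proves the first claim. The same bound holds with $f_k$ in place of $f$. In the setting of Corollary \ref{cor.dist}, the measure $\nu_k:=\mu_{\theta_k}^\mart$ is concentrated on $Q$ and $\cN(f_k)\le1$ for large $k$. So $\cZ(\mu,\nu_k)\ge kh_k$, while $\cW_p^\mart(\mu,\nu_k)^2\le h_k$.
\end{proof}

The proof of Theorem \ref{thm.coin} needs three more lemmas. We use the following result of van Hintum, Spink, and Tiba \cite[Appendix A]{HST}. There is $c_d>0$ such that, for every convex body $S\subset\R^d$ and every bounded measurable $F\colon S\to\R$ with concave envelope $\widehat F$,
\begin{equation}\label{eq.HST}
\int_S\Big(\sup_{x\pm z\in S}\frac{F(x+z)+F(x-z)}2-F(x)\Big)\,\d x\ge c_d\int_S(\widehat F-F)\,\d x.
\end{equation}
We first derive a version that ignores both small and large gains.

\begin{lemma}\label{lem.trunc}
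There is $A=A(d)\ge1$ with the following property. Let $Q$ be a cube, let $\Delta:=\widehat f-f$ with the envelope taken on $Q$, and let
\[
\gamma(x):=\max_{x\pm z\in Q}\frac{f(x+z)+f(x-z)}2-f(x).
\]
Then, whenever $0<Aa\le b$,
\[
\frac{c_d}4\int_Q(\Delta-Aa)^+\id_{\{\Delta\le b\}}\,\d x\le\int_Q\min\{(\gamma-a)^+,b\}\,\d x+b\,|\{\Delta>b\}|.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem.app} approximates $\Delta$ uniformly from below. It therefore suffices to prove the inequality on a simplex $S\subset Q$, with $\Delta$ replaced by $I_Sf-f$. Let $y_j$ and $\alpha_j$ be the vertices and barycentric coordinates of $S$. The function
\[
\zeta:=\id_{S\setminus\{y_0,\dots,y_d\}}+1-\sum_j\alpha_j^2
\]
is concave, takes values in $[0,2]$, and vanishes at the vertices. Put
\[
u:=\Delta-\tfrac12Aa\,\zeta,\qquad\psi:=\min\{u^+,2b\},\qquad m:=\min\{(\gamma-a)^+,b\}.
\]
Then $\psi\ge(\Delta-Aa)^+\id_{\{\Delta\le b\}}$, and $\psi$ vanishes at the vertices. For $x\pm z\in S$,
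\begin{equation}\label{eq.flip}
\frac{u(x+z)+u(x-z)}2\ge u(x)-\gamma(x)+\tfrac12Aa\,J,
\end{equation}
where $J:=\zeta(x)-\frac12(\zeta(x+z)+\zeta(x-z))\ge0$.

Let $\Delta(x)\le b$ and $\psi(x)>0$, so that $\psi(x)=u(x)\le b$. If one of the values $\psi(x\pm z)$ equals $2b$, their mean is at least $\psi(x)$. Otherwise, by \eqref{eq.flip}, their mean is at least $\psi(x)-\gamma(x)$. In both cases, $\psi(x)$ exceeds the mean by at most $\min\{\gamma(x),b\}\le m(x)+a$. The concave envelope of $-\psi$ is zero, so \eqref{eq.HST} gives
\begin{equation}\label{eq.tr}
c_d\int_S\psi\,\d x\le\int_Sm\,\d x+a\,|\{\psi>0\}|+2b\,|\{\Delta>b\}|.
\end{equation}

We now bound the middle term. Clearly, $a|S\cap\{\gamma>2a\}|\le\int_Sm\,\d x$. Let $\psi(x)>0$ and $\gamma(x)\le2a$. If $\alpha_j(x)\ge1/2$ for some $j$, take $z=x-y_j$. Otherwise, two coordinates $\alpha_j(x)$ and $\alpha_k(x)$ are at least $1/(2d)$, and we take $z=(y_j-y_k)/(2d)$. In both cases, $x\pm z\in S$ and $J\ge1/(2d^2)$. If $A\ge16d^2$, then \eqref{eq.flip} shows that $\psi\ge Aa/(8d^2)$ at one of the points $x\pm z$. This point is not a vertex. It is thus the image of $x$ under one of the $(d+1)^2$ maps $x\mapsto2x-y_j$ and $x\mapsto x+(y_j-y_k)/(2d)$, $j\ne k$, none of which decreases volume. By Markov's inequality,
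\[
a\,|\{\psi>0,\ \gamma\le2a\}|\le\frac{8d^2(d+1)^2}A\int_S\psi\,\d x\le\frac{c_d}2\int_S\psi\,\d x
\]
for $A$ large enough. Inserting both bounds into \eqref{eq.tr} proves the claim.
\end{proof}

Next, we attach a length scale to every point. Fix $\lambda>0$, let $\eta:=\frac1{32}(32\sqrt d)^{-p}\lambda$, and put
\begin{align*}
D_t(x)&:=\sup\{\E f(x+Z)-f(x)\,|\,Z\text{ a step},\ |Z|\le t\},\\
r(x)&:=\sup\{t>0\,|\,D_t(x)>\eta t^p\},
\end{align*}
with $\sup\emptyset=0$. The function $r$ is lower semicontinuous. Since $D_t\le t$, it is bounded by $\eta^{-1/(p-1)}$, a constant multiple of $t_\lambda$. Since $D_t$ increases with $t$,
\begin{equation}\label{eq.D}
D_t(x)\le\eta\big(t^p+r(x)^p\big)\quad\text{for all }t>0.
\end{equation}
An optimal step at $x$ may jump much further than $r(x)$ with a small probability. The next lemma shows that such jumps do not matter after integration.

\begin{lemma}\label{lem.radius}
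There is $K_1=K_1(d,p)\ge1$ such that, for every cube $Q$ of side $t_\lambda$,
\[
\int_QG_\lambda\,\d x\le K_1\,\eta\int_{K_1Q}r^p\,\d x.
\]
\end{lemma}

\begin{proof}
Fix $\tau_0>0$, and let $\tau_k:=2^k\tau_0$ and $\beta_k:=4^{-p}\lambda\tau_k^{p-2}$. We replace the cost by one quadratic cost for each scale. Put $u_0:=f$ and
\[
u_k(x):=\sup\big\{\E[u_{k-1}(x+Z)-\beta_k|Z|^2]\,\big|\,Z\text{ a step},\ |Z|\le\tau_k\big\}.
\]
These functions are $1$-Lipschitz, and $f\le u_{k-1}\le u_k\le f+D_{2\tau_k}$. We claim that
\begin{equation}\label{eq.casc}
f+G_\lambda\le\tau_0+\sup_ku_k.
\end{equation}
Given a step $Z$, let $E_k:=\{|Z|\le\tau_k/2\}$. Let $M_k$ be equal to $\E[Z|E_k]$ on $E_k$ and to $Z$ elsewhere. Then $|M_0-Z|\le\tau_0$, and $M_k=0$ for large $k$. The difference $M_{k-1}-M_k$ vanishes outside $E_k$, is centered on $E_k$, and is bounded by $\tau_k$. Thus
\[
\E u_{k-1}(x+M_{k-1})-\beta_k\E|M_{k-1}-M_k|^2\le\E u_k(x+M_k).
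\]
Since $M_{k-1}$ is constant on $E_{k-1}$ and bounded by $\tau_k/2$ on $E_k$, we have $\E|M_{k-1}-M_k|^2\le\tau_k^2\,\mathbb P(E_k\setminus E_{k-1})$. On $E_k\setminus E_{k-1}$, we have $|Z|>\tau_k/4$. Hence $\sum_k\beta_k\E|M_{k-1}-M_k|^2\le\lambda\E|Z|^p$, and summing over $k$ gives \eqref{eq.casc}.

For $k\ge1$, let $L_k:=\{u_{k+1}>u_k\}$. We show that, for every cube $P$ of side $\tau_k$,
\begin{equation}\label{eq.Lk}
|L_k\cap P|\le2^d\,|\{r\ge\tau_k\}\cap7P|.
\end{equation}
Apply Lemma \ref{lem.app} to $F:=u_{k-1}-\beta_k|\cdot|^2$ on $7P$, and let $x\in L_k\cap P$. The first two steps in the definition of $u_{k+1}(x)$ combine into one step bounded by $3\tau_k$. Their variances add up, and $\beta_{k+1}\ge\beta_k$. Therefore
\[
\widehat F(x)+\beta_k|x|^2\ge u_{k+1}(x)>u_k(x).
\]
For large $i$, we thus have $F_i(x)+\beta_k|x|^2>u_k(x)$. The simplex of the $i$-th decomposition that contains $x$ must then have diameter larger than $\tau_k$. Otherwise, the step from $x$ to its vertices would be admissible for $u_k(x)$.

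Consider any simplex of the decomposition with diameter larger than $\tau_k$. On a fraction $2^{-d}$ of it, the two barycentric coordinates of a longest edge are at least $1/4$. At such a point $x'$, the step $Z$ to the vertices has $\E|Z|^2\ge\tau_k^2/16$, by \eqref{eq.int2}. If $\eps_i<\beta_k\tau_k^2/32$, the inequality $F_i(x')\ge F(x')-\eps_i$ gives
\[
\E u_{k-1}(x'+Z)-f(x')>\frac{\beta_k\tau_k^2}{32}=\eta\,(8\sqrt d\,\tau_k)^p.
\]
Since $|Z|\le7\sqrt d\,\tau_k$ and $u_{k-1}\le f+D_{\tau_k}$, the left-hand side is at most $D_{8\sqrt d\,\tau_k}(x')$. So $r(x')\ge\tau_k$. For large $i$, the total volume of these simplices is thus bounded by the right-hand side of \eqref{eq.Lk}, and Fatou's lemma proves \eqref{eq.Lk}.

In particular, $L_k$ is a null set if $\tau_k>\eta^{-1/(p-1)}$. For the other $k$, we sum \eqref{eq.Lk} over the cubes $P$ of a tiling that meet $Q$. This gives $|L_k\cap Q|\le14^d|\{r\ge\tau_k\}\cap K_1Q|$ if $K_1$ is large. For almost every $x$, the supremum in \eqref{eq.casc} equals $u_{k+1}(x)$, where $k$ is the largest index with $x\in L_k$, or $k=0$ if there is none. By $u_{k+1}\le f+D_{4\tau_k}$ and \eqref{eq.D},
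\[
G_\lambda\le\tau_0+\eta(4\tau_0)^p+\eta r^p+4^p\eta\sum_{k\ge1}\tau_k^p\id_{L_k}\quad\text{almost everywhere}.
\]
We integrate over $Q$, use $\sum_k\tau_k^p\id_{\{r\ge\tau_k\}}\le2r^p$, and let $\tau_0\downarrow0$.
\end{proof}

\begin{lemma}\label{lem.scales}
There is $K=K(d,p)\ge3$ such that, for every cube $Q$ of side $t_\lambda$,
\[
\eta\int_{K_1Q}r^p\,\d x\le K\int_{KQ}G^\Theta_{\lambda/K}\,\d x.
\]
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, let $b_k:=\eta(8d)^{-p}2^{kp}$. Let $n$ be the smallest integer with $b_n\ge\sqrt d\,2^n$. Then $2^n$ is at most a constant multiple of $t_\lambda$. Fix an even integer $M$ with $2^{pM/2}\ge4A$ and $c_dM\ge48$.

Consider the dyadic cubes, translated by some $\xi\in[0,2^n]^d$. On each cube of side $2^k$, let $\Delta_k$ and $\gamma_k$ be the functions from Lemma \ref{lem.trunc}. Almost everywhere, $\Delta_k$ increases with $k$, and $\Delta_k\le\sqrt d\,2^k\le b_k$ for $k\ge n$. Let $k(x)$ be the largest $k$ with $\Delta_k(x)>b_k$. Put $B(x):=b_{k(x)}$, and $B(x):=0$ if there is no such $k$.

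Let $V$ be the union of the cubes of side $2^{n+M}$ that meet $K_1Q$. Choose $K$ so large that $V\subset KQ$ and $\frac\lambda K(\sqrt d\,2^k)^p\le b_{k-M}$ for all $k$. With $G:=G^\Theta_{\lambda/K}$, we then have $\gamma_k\le G+b_{k-M}$. For $k\le n+M$, Lemma \ref{lem.trunc} with $a=2b_{k-M}$ and $b=b_k$ yields
\[
\frac{c_d}4\int_V(\Delta_k-2Ab_{k-M})^+\id_{\{\Delta_k\le b_k\}}\,\d x\le\int_V\Big(\min\{(G-b_{k-M})^+,b_k\}+b_k\id_{\{\Delta_k>b_k\}}\Big)\,\d x.
\]
We sum over $k\le n+M$. On the left, each of the $M/2$ indices with $k(x)<k\le k(x)+M/2$ contributes at least $B(x)/2$ to the integrand. On the right, the first terms add up to at most $(M+2)G$, and the second terms to at most $2B$. Since $c_dM/16\ge3$ and $B$ is bounded, we conclude that
\begin{equation}\label{eq.B}
\int_{K_1Q}B\,\d x\le\int_VB\,\d x\le(M+2)\int_{KQ}G\,\d x.
\end{equation}

Now let $\xi$ be uniformly distributed. Suppose that $D_t(x)>\eta t^p$, and choose $k$ with $4dt\le2^k<8dt$. Then $2^{-p}\eta t^p\le b_k<\eta t^p<t<2^k$, and in particular $k<n$. With probability $(1-2t/2^k)^d\ge1/2$, the cube of side $2^k$ containing $x$ contains the ball of radius $t$ around $x$. In this case, $\Delta_k(x)\ge D_t(x)>b_k$, so that $B(x)\ge b_k$. Hence the expectation of $B(x)$ is at least $2^{-p-1}\eta\,r(x)^p$. It remains to average \eqref{eq.B} over $\xi$ and to enlarge $K$.
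\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.coin}]
We define good cubes with the constant $K$ of Lemma \ref{lem.scales}. By Lemma \ref{lem.radius}, Lemma \ref{lem.scales}, \eqref{eq.sum}, and \eqref{eq.bad}, there is $C=C(d,p)$ such that
\[
\mu G_\lambda\le C\,\mu G^\Theta_{\lambda/K}+e(\lambda)\quad\text{for all }\lambda>0.
\]
Given $\eps>0$, choose $\lambda:=Kh^{-p/2}\,\cR_\Theta(h)f+\eps h^{1-p/2}$. By Lemma \ref{lem.dual} b), we have $\mu G^\Theta_{\lambda/K}\le\cR_\Theta(h)f$ and
\[
\cR(h)f\le\lambda h^{p/2}+\mu G_\lambda\le(K+C)\,\cR_\Theta(h)f+\eps h+e(\lambda).
\]
Since $\eps$ is arbitrary, \eqref{eq.bad2} completes the proof.
\end{proof}

\appendix
\section{Piecewise affine approximation of concave envelopes}\label{app}

\begin{lemma}\label{lem.app}
Let $F$ be continuous on a convex polytope $Q$ with nonempty interior. There are decompositions of $Q$ into finitely many simplices with disjoint interiors, functions $F_i$, and numbers $\eps_i\to0$ such that $F_i$ is the affine interpolant of $F$ on each simplex of the $i$-th decomposition, and
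\[
\widehat F-\eps_i\le F_i\le\widehat F.
\]
\end{lemma}

\begin{proof}
Let $V_i$ be the vertex set of a triangulation of $Q$ with mesh at most $1/i$, and let $\eps_i$ be the modulus of continuity of $F$ at $1/i$. Let $F_i$ be the smallest concave function on $Q$ that dominates $F$ on $V_i$. Then $F_i\le\widehat F$. Every $x\in Q$ is a convex combination of points of $V_i$ within distance $1/i$. Hence $F_i+\eps_i\ge F$, and by concavity $F_i+\eps_i\ge\widehat F$. The graph of $F_i$ consists of upper faces of the convex hull of $\{(y,F(y))\,|\,y\in V_i\}$. We triangulate these faces without adding vertices and project them onto $Q$.
\end{proof}

\end{document}
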